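# Doubly Smoothed Density Estimation with an Arbitrary Background: Minimax Rates for Any Number of Frames and Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly smoothed (DS) estimator of Zeng et al. (2025) estimates the density of a pixel from $N$ fixed-camera frames of $M$ pixels, with mean squared error of order $(NM)^{-4/7}$. Its theory needs a smooth scene. We ask how much of this accuracy survives when the background is arbitrary and only the noise distribution varies smoothly in space. For bounded noise of Sobolev smoothness $\beta>1$, we determine the minimax risk up to constants for every $N\ge3$ and every $M$. When $\beta=2$, the noise density can be estimated as well as with a known background if and only if $M=O(N^{5/2})$. Beyond that point the risk is of order $(\sqrt{NL}+L\log N)^{-4}$, where $L=\log(e+M/N^{5/2})$. For the pixel density itself, the DS gain stops at $M\asymp N^{3/4}$. The case of a common noise density gives the minimax rate for the error density in the Neyman–Scott problem, with no symmetry assumption and no lower bound on the characteristic function.

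*Keywords:* Background Modeling; Deconvolution; Incidental Parameters; Kernel Density Estimation; Minimax Rate.

## 1 Introduction

Surveillance systems with a fixed camera often model each pixel by a density and flag values of low density (Elgammal et al., 2002). The classical density (CD) estimator uses only the $N$ values recorded at that pixel, and its error is of order $N^{-4/5}$. Zeng et al. (2025) smooth the CD estimates a second time, across neighboring pixels. With enough pixels, their DS estimator reduces the error to order $(NM)^{-4/7}$.

This gain requires the pixel density $f(x,s)$ to be smooth in the location $s$. Real scenes contain edges and texture. Indeed, the simulation of Zeng et al. (2025) places noise around a *smoothed* version of the background of their mine video. Without that preliminary smoothing, a spatial average of CD estimates targets a mixture of differently shifted densities. Neighboring pixels may nevertheless have similar noise. This leads to our question: *how much can a pixel borrow from its neighbors when the background is left arbitrary?*

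The natural remedy is to subtract each pixel's temporal mean before pooling. This blurs the noise density at scale $N^{-1/2}$, however many pixels are pooled. We determine how much of the blur any method can undo, and find three regimes for the noise density.

1. While the optimal DS bandwidth exceeds $N^{-1/2}$, the unknown background costs nothing in rate.
2. When $M$ is a larger power of $N$, the finest recoverable scale is $(N\log M)^{-1/2}$.
3. When $\log M$ exceeds $N/\log^2N$, the finest scale is $(\log M\cdot\log N)^{-1}$.

The factor $\log N$ in the third regime has a simple source. The characteristic function of a bounded variable can decay at a given exponential rate on only a limited number of dyadic frequency scales, and $N$ frames give access to about $\log N$ such scales.

Section 2 discusses earlier work. Section 3 presents two estimators and the minimax theorems. Section 4 specializes them to the DS setting, and Section 5 concludes. All proofs are in the appendices.

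## 2 Literature Review

With a common noise density, our model is that of Neyman and Scott (1948) with a nonparametric error distribution. If the means form a sufficiently smooth function, the error density can be estimated as well as if the errors were observed (Efromovich, 2005). We impose no structure on the means.

The closest work concerns deconvolution with a fixed number of replicates, which builds on Kotlarski (1967). Horowitz and Markatou (1996) and Delaigle et al. (2008) treat symmetric errors. Li and Vuong (1998) and Comte and Kappus (2015) remove symmetry, but their rates require lower bounds on characteristic functions. Neumann (2007) allows zeros and proves consistency. Capitao-Miniconi et al. (2024) allow general noise and two replicates. They obtain the minimax rate $(\log\log M/\log M)^{2\beta}$ for the compactly supported density of the *means*. We are not aware of an earlier minimax rate for the *noise* density over a full Sobolev ball, or of one that is uniform in the number of replicates.

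Growing numbers of measurements per unit have been studied for the distribution of the latent effects (Jochmans and Weidner, 2018; Chakraborty and Dunson, 2026). For binomial mixtures, Vinayak et al. (2019) find the Wasserstein rate $(N\log M)^{-1/2}$ in an intermediate range, an analogue of our second regime. Their small-sample rate is $1/N$, which differs from our third regime.

Our proofs borrow several ideas. Recovering a distribution from a linear form by an infinite product is familiar from characterization problems (Belomestny, 2003). Frequency marching and hidden Fourier phases come from multi-reference alignment (Bandeira et al., 2017; Bendory et al., 2018), whose link with Kotlarski's identity is developed by Al-Ghattas et al. (2025). We also use the logarithmic integral (Koosis, 1988), the construction of bump functions by repeated convolution (Hörmander, 1990, Section 1.3), and oscillating alternatives as in deconvolution (Fan, 1991). The new steps are Lemmas 1 and 2, which give matching dependence on $N$.

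## 3 Density Estimation

### 3.1 The Model

Let $\mathbb S_M$ be the cell centers of a $\sqrt M\times\sqrt M$ grid on $\mathbb D=[0,1]^2$. For $1\le i\le N$ and $s\in\mathbb S_M$, we observe
$$X_i(s)=\mu(s)+\varepsilon_i(s).$$
The $\varepsilon_i(s)$ are independent, with density $g(\cdot,s)$ and characteristic function $\phi(\cdot,s)$. The pixel density is $f(x,s)=g\{x-\mu(s),s\}$. Fix a pixel $s_0\in\mathbb S_M\cap[1/4,3/4]^2$, and write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. We work under three conditions, with $\beta>1$ and $B>0$ fixed.

- **(C1)** (*Noise Density*) Each $g(\cdot,s)$ belongs to the class $\mathcal G$ of mean-zero densities supported in $[-1,1]$ with $(2\pi)^{-1}\int(1+t^2)^\beta|\phi(t)|^2\,dt\le B^2$.
- **(C2)** (*Spatial Variation*) Either (a) $g(\cdot,s)$ does not depend on $s$, or (b) the map $s\mapsto g(\cdot,s)\in L^2(\mathbb R)$ is twice continuously differentiable, and its first and second derivatives in every unit direction have norm at most $B$.
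- **(C3)** (*Background*) The values $\mu(s)$ are arbitrary real numbers.

Condition (C1) reflects the bounded range of pixel values, and the zero mean identifies $\mu$. Condition (C2b) moves the spatial smoothness required by the DS estimator from $f$ to $g$. Condition (C2a) is the Neyman–Scott case. Put $\iota=0$ under (C2a) and $\iota=1$ under (C2b). Constants $c,C,C_1,\dots$ depend only on $\beta$ and $B$.

For $0<b\le1/4$, let $\mathbb W=\{s\in\mathbb S_M:\|s-s_0\|_\infty\le b\}$. This window is symmetric about $s_0$ and contains $m\ge\max(1,b^2M)$ pixels.

### 3.2 The Corrected DS Estimator

Let $n=N-1$, and define the residuals $R_i(s)=X_i(s)-n^{-1}\sum_{l\ne i}X_l(s)$. They do not involve $\mu$, and their characteristic function is $A(t,s)=\phi(t,s)\phi(-t/n,s)^n$. Define
$$\widehat A(t)=\frac1{Nm}\sum_{s\in\mathbb W}\sum_{i=1}^Ne^{\mathrm itR_i(s)},\qquad \widehat Q(t)=\exp\Big[\sum_{j\ge1}(-n)^j\log\widehat A\{(-n)^{-j}t\}\Big].$$
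For $1\le T\le n/2$, the corrected DS estimator is
$$\widehat g(x)=\frac1{2\pi}\int_{-T}^Te^{-\mathrm itx}\widehat A(t)\widehat Q(t)\,dt. \tag{1}$$
Without $\widehat Q$, this is a DS estimator applied to the residuals, with a sinc kernel of bandwidth $1/T$ in value and a box kernel in space. The factor $\widehat Q$ estimates $\phi(-t/n,s_0)^{-n}$ and so removes the blur.

**Proposition 1.** *Under (C1)–(C3), for $N\ge3$ and $1\le T\le n/2$,*
$$E\|\widehat g-g(\cdot,s_0)\|^2\le B^2T^{-2\beta}+Ce^{C_1T^2/N}\Big(\frac{T}{Nm}+\iota b^4\Big).$$

### 3.3 The Spectrum Matching Estimator

When $M$ is extremely large, we need frequencies at which $\phi(-t/n)$ may vanish. We then use general contrasts between frames. Let $\mathcal T=\{\mathbf t\in\mathbb R^N:\sum t_i=0,\ \sum|t_i|\le2T\}$. For $h\in\mathcal G$ with characteristic function $\phi_h$, put
$$\Psi_h(\mathbf t)=\prod_{i=1}^N\phi_h(t_i),\qquad \widehat\Psi(\mathbf t)=\frac1m\sum_{s\in\mathbb W}\exp\Big\{\mathrm i\sum_it_iX_i(s)\Big\}.$$
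The background cancels from $\widehat\Psi$ on $\mathcal T$. Define
$$\widetilde g\in\arg\min_{h\in\mathcal G}\ \sup_{\mathcal T}|\widehat\Psi-\Psi_h|. \tag{2}$$
A measurable minimizer exists because $\mathcal G$ is compact in $L^2$ and the criterion is continuous. The analysis rests on the following stability inequality.

**Lemma 1.** *Let $N\ge3$ and $h,h'\in\mathcal G$. If $\sup_{\mathcal T}|\Psi_h-\Psi_{h'}|\le\eta$, then*
$$\sup_{|t|\le T}|\phi_h(t)-\phi_{h'}(t)|\le CN\sqrt\eta\,\exp(C_2T/\log N).$$

**Proposition 2.** *Under (C1)–(C3), for $N\ge3$, $T\ge1$ and $b=M^{-1/4}/4$,*
$$E\|\widetilde g-g(\cdot,s_0)\|^2\le4B^2T^{-2\beta}+CN^3T^2M^{-1/4}\exp(2C_2T/\log N).$$

### 3.4 Theoretical Properties

Put $p=2\beta+1+\iota\beta$, and define
$$T_0=\max\{N^{1/(2\beta+1)},(NM)^{1/p}\},\qquad L=\log\Big(e+\frac{M}{N^{p/2-1}}\Big),\qquad T_1=\sqrt{NL}+L\log N.$$
Infima below range over all estimators, and suprema over all $(g,\mu)$ satisfying (C1)–(C3).

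**Theorem 1.** *Let $\beta>1$, and let $B$ exceed a constant depending only on $\beta$. Uniformly over $N\ge3$ and $M\ge1$,*
$$\inf_{\check g}\sup_{g,\mu}E\|\check g-g(\cdot,s_0)\|^2\asymp T_0^{-2\beta}+T_1^{-2\beta}.$$
*With suitable tuning, the rate is attained by (1) if $L\le N/\log^2N$, and by (2) otherwise. The lower bound already holds over backgrounds with $|\mu|\le1$. If $\mu$ is known, the minimax risk is of order $T_0^{-2\beta}$.*

Thus $T_0$ is the highest frequency that sampling error permits, and $T_1$ is the highest that the unknown background permits. If $M\le N^{p/2-1}$, then $T_0\le\sqrt N\le T_1$. Otherwise $T_0\asymp\sqrt Ne^{L/p}$, so that $T_0/T_1\to\infty$ as $L\to\infty$. Hence the known-background rate is attainable *if and only if* $M=O(N^{p/2-1})$. The theorem is also sharp in the critical window, where $M/N^{p/2-1}$ diverges slowly.

**Theorem 2.** *Under the assumptions of Theorem 1,*
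$$\inf_{\check f}\sup_{g,\mu}E\|\check f-f(\cdot,s_0)\|^2\asymp T_0^{-2\beta}+N^{-1}.$$
*The rate is attained by shifting the estimator of Theorem 1 by the temporal mean $\overline X(s_0)$.*

## 4 Implications for Fixed-Camera Images

The DS setting corresponds to $\beta=2$ and (C2b), so $p=7$. Table 1 lists the resulting rates.

**Table 1.** Minimax risks for $\beta=2$, with $L=\log(e+M/N^{5/2})$.

| Regime | $g$, known $\mu$ | $g$, arbitrary $\mu$ | $f$, arbitrary $\mu$ |
|---|---|---|---|
| $M\le N^{2/5}$ | $N^{-4/5}$ | $N^{-4/5}$ | $N^{-4/5}$ |
| $N^{2/5}\le M\le N^{3/4}$ | $(NM)^{-4/7}$ | $(NM)^{-4/7}$ | $(NM)^{-4/7}$ |
| $N^{3/4}\le M\le N^{5/2}$ | $(NM)^{-4/7}$ | $(NM)^{-4/7}$ | $N^{-1}$ |
| $M\ge N^{5/2}$, $L\le N/\log^2N$ | $(NM)^{-4/7}$ | $(NL)^{-2}$ | $N^{-1}$ |
| $M\ge N^{5/2}$, $L>N/\log^2N$ | $(NM)^{-4/7}$ | $(L\log N)^{-4}$ | $N^{-1}$ |

We draw three conclusions. First, borrowing from neighbors beats the CD rate whenever $M\gg N^{2/5}$, even if the scene has no regularity at all.

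Second, under the scaling $M\asymp N^\alpha$ of Zeng et al. (2025), the full DS rate survives for $f$ up to $\alpha=3/4$ and for $g$ up to $\alpha=5/2$. For every $\alpha>5/2$, the rate for $g$ is the same, namely $(N\log N)^{-2}$. Their simulation with $N=1000$ and $M=540\times960$ has $\log M/\log N\approx1.9$, which falls in the third row.

Third, the correction $\widehat Q$ is needed. Under (C2a), with noise variance $\sigma^2$, we have $A(t)-\phi(t)=-\sigma^2t^2\phi(t)/(2n)+O(n^{-2})$ for $|t|\le1$. The uncorrected estimator therefore has risk at least of order $N^{-2}$. When $M$ is a large power of $N$, it loses a logarithmic factor for $\beta=2$ and a power of $N$ for $\beta>2$.

## 5 Conclusion

We have determined how much double smoothing can gain when the background is arbitrary, for the noise density and for the pixel density, at all sample sizes with $N\ge3$.

Several questions remain. Like Zeng et al. (2025), we assume independent pixels. Our noise densities are smooth on the whole line, which excludes clipping. Both estimators are tuned using $\beta$ and $B$, and we give no efficient algorithm for (2). Finally, it would be useful to know whether $T_1$ also governs the *detection* of a change in the noise distribution of an image region.

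## Appendix A: Proof of Proposition 1

Write $A$ and $\phi$ for the functions at $s_0$, and put $t_j=(-n)^{-j}t$.

**Step 1: inversion.** The residuals at a pixel sum to zero and satisfy $|R_i|\le2$. For $|u|\le1/2$, both $|\widehat A(u)-1|$ and $|A(u)-1|$ are therefore at most $2u^2\le1/2$. On the disc $|z-1|\le1/2$, the principal logarithm is 2-Lipschitz.

Define $Q$ from $A$ as $\widehat Q$ is defined from $\widehat A$. For $|t|\le n/2$, both exponents have modulus at most $4t^2\sum_{j\ge1}n^{-j}\le12t^2/N$. Hence
$$|\widehat Q(t)|\le e^{12t^2/N},\qquad|\widehat Q(t)-Q(t)|\le2e^{12t^2/N}\sum_{j\ge1}n^j|\widehat A(t_j)-A(t_j)|. \tag{3}$$
Since $\log A(t_j)=\log\phi(t_j)+n\log\phi(t_{j+1})$ and $\log\phi(u)=O(u^2)$, the series defining $Q$ telescopes to $-n\log\phi(-t/n)$. Thus $AQ=\phi$.

**Step 2: variance.** At one pixel, let $Y(t)=N^{-1}\sum_ie^{\mathrm itR_i}$ and $t'=tN/n$. Replace $\varepsilon_1$ by an independent copy. Then $R_1$ moves by at most 2, and all the other residuals move by a common amount of at most $2/n$. Since $R_i=(N/n)(\varepsilon_i-\overline\varepsilon)$, the change in $Y(t)$ is at most
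$$\frac2N+\frac{2|t|}{nN}\Big|\sum_{i\ge2}e^{\mathrm it'\varepsilon_i}\Big|.$$
The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. It gives
$$\operatorname{var}Y(t)\le4N^{-1}\{1+t^2/n+t^2|\phi(t',s)|^2\}.$$
The last term in braces has a bounded integral, because $\beta>1$.

We also have $Y(u)=N^{-1}\sum_i(e^{\mathrm iuR_i}-\mathrm iuR_i)$, and $r\mapsto e^{\mathrm iur}-\mathrm iur$ is $2u^2$-Lipschitz on $[-2,2]$. The same inequality then gives $\operatorname{var}Y(u)\le32u^4/N$.

**Step 3: bias.** Under (C2a) there is none. Under (C2b), let dots denote derivatives in a unit spatial direction. The functions $\dot g$ and $\ddot g$ are supported in $[-1,1]$ and have zero mass and zero first moment. Hence $|\dot\phi(u,s)|,|\ddot\phi(u,s)|\le Bu^2$.

For $P=\phi(-t/n,s)^n$, it follows that $|\dot P|\le Bt^2/n$ and $|\ddot P|\le Bt^2/n+B^2t^4/n^2$. Now $\ddot A=\ddot\phi P+2\dot\phi\dot P+\phi\ddot P$, and $\phi,\dot\phi,\ddot\phi$ are bounded in $L^2$. Therefore $\ddot A$ has $L^2[-T,T]$ norm at most $C(1+T^2/N)^2$, and $|\ddot A(u,s)|\le Cu^2$ for $|u|\le1/2$. First-order Taylor terms cancel over the symmetric window.

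**Step 4: combination.** Put $v=T/(Nm)+\iota b^4$. Steps 2 and 3 give
$$\int_{-T}^TE|\widehat A-A|^2\le C(1+T^2/N)^4v,\qquad E|\widehat A(u)-A(u)|^2\le Cu^4v\quad(|u|\le1/2).$$
By (3) and Minkowski's inequality, $E|\widehat Q(t)-Q(t)|^2\le Ce^{24t^2/N}(t^2/N)^2v$. Write
$$\widehat A\widehat Q-\phi=(\widehat A-A)\widehat Q+A(\widehat Q-Q),$$
and use $\int|A|^2\le\int|\phi|^2\le2\pi B^2$. Frequencies beyond $T$ contribute at most $B^2T^{-2\beta}$ to the risk. Plancherel's identity completes the proof. ∎

## Appendix B: Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** We may assume $0<\eta\le2$. Put $\kappa=-\log|\phi_h|\ge0$ and $\Delta=|\phi_h-\phi_{h'}|$. Both functions are even, and $\Delta(u)\le u^2$ because both means are zero.

*Step 1: the logarithmic integral.* The function $F(z)=e^{\mathrm iz}\phi_h(z)$ is entire and bounded by 1 in the upper half-plane. It therefore satisfies the Poisson inequality
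$$\log|F(\mathrm iy)|\le\frac1\pi\int\frac{y\log|F(t)|}{t^2+y^2}\,dt,\qquad y>0.$$
Jensen's inequality gives $F(\mathrm iy)\ge e^{-y}$. Dividing by $y$ and letting $y\downarrow0$, we obtain
$$\int_0^\infty\kappa(t)t^{-2}\,dt\le\pi/2. \tag{4}$$
By (4), the average of $\kappa(u)+\kappa(t-u)$ over $u\in[t/3,2t/3]$ is at most $4\pi t/3$. So every $t\ge0$ has a *good split*, meaning
$$t=u_1+u_2,\qquad u_1,u_2\in[t/3,2t/3],\qquad\kappa(u_1)+\kappa(u_2)\le5t.$$

*Step 2: a recursion.* Suppose $t=u_1+\dots+u_j\le T$, with $u_l\ge0$ and $j\le N-1$. The vector $(t,-u_1,\dots,-u_j,0,\dots,0)$ lies in $\mathcal T$. Characteristic functions are bounded by 1, so comparing $\Psi_h$ and $\Psi_{h'}$ at this vector gives
$$\Delta(t)\le\exp\Big\{\sum_l\kappa(u_l)\Big\}\Big\{\eta+\sum_l\Delta(u_l)\Big\}. \tag{5}$$

*Step 3: three frames.* Let $\sqrt\eta<t\le T$. Apply good splits repeatedly, stopping at pieces of size at most $\sqrt\eta$. The leaves of the resulting tree exceed $\sqrt\eta/3$ and sum to $t$. Hence there are at most $3t/\sqrt\eta$ splits, and the values of $\Delta$ at the leaves sum to at most $t\sqrt\eta$.

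Along any branch, the exponential factors in (5) multiply to at most $\exp\{5t\sum_{j\ge0}(2/3)^j\}=e^{15t}$. Therefore
$$\Delta(t)\le4te^{15t}\sqrt\eta\le4e^{16t}\sqrt\eta. \tag{6}$$
For $t\le\sqrt\eta$, the same bound follows from $\Delta(t)\le t^2$. This proves the lemma for $N\le4$.

*Step 4: more frames.* Let $\nu=N-3\ge2$ and $0<t\le T$. The interval $[t/\nu,t/\sqrt\nu]$ has measure $(\log\nu)/2$ under $du/u$. By (4), it contains a point $u$ with $\kappa(u)\le\pi u/\log\nu$.

Write $t=ju+r$, with $j\le\nu$ an integer and $0\le r<u$, and take a good split of $r$. This expresses $t$ as a sum of at most $N-1$ pieces, each at most $u$. Applying (5), and then (6) to each piece, gives
$$\Delta(t)\le\exp\Big(\frac{\pi t}{\log\nu}+5u\Big)\big(\eta+4Ne^{16u}\sqrt\eta\big).$$
Since $u\le t/\sqrt\nu$, the lemma follows. ∎

**Proof of Proposition 2.** Write $g=g(\cdot,s_0)$ and $\eta=2\sup_{\mathcal T}|\widehat\Psi-\Psi_g|$. By (2), $\sup_{\mathcal T}|\Psi_{\widetilde g}-\Psi_g|\le\eta$.

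Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the 1-Lipschitz functions $\cos-1$ and $\sin$, which vanish at zero. With independent random signs $\sigma_s$, this gives
$$E\sup_{\mathcal T}|\widehat\Psi-E\widehat\Psi|\le C\,E\sup_{\mathcal T}\Big|\frac1m\sum_{s\in\mathbb W}\sigma_s\sum_it_i\varepsilon_i(s)\Big|\le CT\sqrt{N/m}.$$
Moreover $|\phi(t,s)-\phi(t,s_0)|\le2Bb$ on $\mathbb W$, so $|E\widehat\Psi-\Psi_g|\le2BNb$. As $m\ge\sqrt M/16$, we obtain $E\eta\le CNTM^{-1/4}$. Now use Plancherel's identity, with Lemma 1 for $|t|\le T$ and (C1) for $|t|>T$. ∎

## Appendix C: Upper Bounds in Theorems 1 and 2

Put $\rho=M/N^{p/2-1}$, so that $e^L=e+\rho$.

**The case $L\le N/\log^2N$.** Here $T_1\asymp\sqrt{NL}$. Choose $c\le1/3$ with $3C_1c^2\le1$, and set
$$T=\max\{1,c\min(T_0,\sqrt{NL})\},\qquad D=e^{C_1T^2/N},\qquad b=\tfrac14(T^{-\beta/2}D^{-1/4})^\iota.$$
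Then $T\le n/2$ and $D^{3/2}\le Ce^{L/2}$. Since $m\ge\max(1,b^2M)$, Proposition 1 bounds the risk by
$$CT^{-2\beta}\Big[1+e^{L/2}\min\Big\{\frac{T^{2\beta+1}}N,\frac{T^p}{NM}\Big\}\Big].$$
If $\rho\le1$, then $L\le2$, and the minimum is at most 1 because $T\le T_0$. If $\rho>1$, the minimum is at most $L^{p/2}/\rho\le CL^{p/2}e^{-L}$. In both cases the risk is at most $CT^{-2\beta}$, as required.

**The case $L>N/\log^2N$.** Here $T_1\asymp L\log N$, $N\le CL^2$ and $M\ge e^L/(1+e)$. Take $T=1+L\log N/(16C_2)$, so that $T\le CL^2$. The second term in Proposition 2 is then at most $CL^{10}e^{-L/8}\le CT^{-2\beta}$.

**Known background.** In (1), replace $R_i(s)$ by $\varepsilon_i(s)$ and $\widehat Q$ by 1. For every $T\ge1$, the risk is at most $B^2T^{-2\beta}+C\{T/(Nm)+\iota b^4\}$. Take $T=T_0$ and $b=T^{-\iota\beta/2}/4$.

**The pixel density.** For any estimator $\check g$,
$$\|\check g\{\cdot-\overline X(s_0)\}-f(\cdot,s_0)\|\le\|\check g-g(\cdot,s_0)\|+B|\overline\varepsilon(s_0)|.$$
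Finally, $E\overline\varepsilon(s_0)^2\le1/N$ and $T_1^{-2\beta}\le1/N$. ∎

## Appendix D: Lower Bounds in Theorems 1 and 2

### D.1 A Density That Hides the Background

The next lemma shows that the data at a pixel can leave the phase $t\mu$ modulo $2\pi$ almost uniform at all frequencies beyond a threshold. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma 2.** *For integers $N\ge3$ and $k\ge1$, there is an even density $g_0$ supported in $[-3/4,3/4]$ with the following properties.*

1. *It is smooth, each derivative is bounded independently of $N$ and $k$, and its Fisher information is at most $(16\pi)^2$.*
2. *It equals 1 on $[-1/4,1/4]$, and a draw from $g_0$ is uniform modulo 1.*
3. *Let $\mu,\varepsilon_1,\dots,\varepsilon_N$ be independent draws from $g_0$. Put $X=(\mu+\varepsilon_i)_{i\le N}$ and $\gamma(t)=E(e^{\mathrm it\mu}\mid X)$. Then*
$$\|\gamma(t)\|_2\le e^{-k}\quad\text{whenever}\quad|t|\ge\omega_k:=64\pi e^3(\sqrt{Nk}+k\log N).$$

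**Proof.** Set $\ell_1=1/16$ and $\ell_l=\{32\max(l,k/N)\log N\}^{-1}$ for $2\le l\le k$. Since $\int_1^kdx/\max(x,k/N)\le1+\log N\le2\log N$, we have $\sum_l\ell_l\le1/8$.

Let $q_l(x)=\ell_l^{-1}\cos^2\{\pi x/(2\ell_l)\}$ on $[-\ell_l,\ell_l]$. This density has Fisher information $(\pi/\ell_l)^2$. Let $g_0$ be the convolution of the uniform density on $[-1/2,1/2]$, a fixed smooth even density on $[-1/8,1/8]$, and $q_1,\dots,q_k$. The support claim, the derivative bounds and property 2 follow at once.

For $j\le k$, place one derivative on each of $q_1,\dots,q_j$. This shows that $g_0^{(j)}=g_0H_j$, where $H_j(\varepsilon)$ is the conditional expectation, given the sum $\varepsilon$, of the product of the scores of these $j$ independent summands. Thus
$$EH_j=0,\qquad\|H_j\|_2\le\prod_{l\le j}\pi/\ell_l.$$
The case $j=1$ bounds the Fisher information.

Put $x_0=0$ and $\varepsilon_0=-\mu$. The joint density of $(\mu,X)$ is $\prod_{i=0}^Ng_0(x_i-\mu)$. Its $k$th derivative in $\mu$ is $(-1)^kH$ times itself, where $H/k!$ is the coefficient of $z^k$ in
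$$\prod_{i=0}^N\Big\{1+\sum_{j=1}^kH_j(\varepsilon_i)\frac{z^j}{j!}\Big\}.$$
Integrating by parts $k$ times in $\mu$ gives $|\gamma(t)|\le|t|^{-k}E(|H|\mid X)$. The factors above are independent with mean 1. Cauchy's formula on $|z|=r$ and Minkowski's inequality therefore yield
$$\|H\|_2\le k!\,r^{-k}(1+\Theta^2)^{(N+1)/2},\qquad\Theta=\sum_{j=1}^k\|H_j\|_2\frac{r^j}{j!}.$$

Choose $1/r=64\pi(\sqrt{N/k}+\log N)$. Since $\prod_{l\le j}\max(1,y/l)\le e^y$ for $y>0$, the $j$th term of $\Theta$ is at most
$$16\pi r(32\pi r\log N)^{j-1}e^{k/N}\le16\pi r\,2^{1-j}e^{k/N}.$$
Hence $\Theta\le\sqrt{k/N}\,e^{k/N}$ and $1+\Theta^2\le e^{3k/N}$. As $N\ge3$, we obtain $\|H\|_2\le(e^2k/r)^k=(\omega_k/e)^k$. This proves property 3. ∎

### D.2 The Alternatives

Let $\omega\ge4\pi$, and let $\mathcal J$ be a nonempty subset of $4\pi\mathbb N\cap[\omega,2\omega]$. Put $a=c_0\omega^{-\beta}$ and $\delta=a/\sqrt{|\mathcal J|}$, where $c_0$ is a small constant. For $\theta\in\{-1,1\}^{\mathcal J}$, define
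$$g_\theta(x,s)=g_0(x)\{1+\zeta(s)V_\theta(x)\},\qquad V_\theta(x)=\delta\sum_{t\in\mathcal J}\theta_t\cos(tx).$$
Under (C2a), take $\zeta\equiv1$. Under (C2b), take $\zeta(s)=\zeta_0\{\omega^{\beta/2}(s-s_0)\}$, where $0\le\zeta_0\le1$ is smooth, supported in the unit disc, and equal to 1 at the origin. The number of pixels with $\zeta\ne0$ is $m_*\le C\max(1,M\omega^{-\iota\beta})$.

For small $c_0$ we have $|V_\theta|\le1/4$. By Lemma 2 and evenness, each $g_\theta(\cdot,s)$ is a mean-zero density. Leibniz's rule bounds the norm of the $j$th derivative of $g_0V_\theta$ by a constant multiple of $a\omega^j$. By interpolation, its Sobolev norm of order $\beta$ is at most $Cc_0$. The spatial derivatives are at most $Ca\omega^\beta=Cc_0$. So (C1) and (C2) hold once $B$ is large and $c_0$ is small.

On $[-1/4,1/4]$, we have $g_0=1$, and the cosines are orthogonal with squared norm $1/4$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) thus gives the following criterion. Fix a prior on $\mu$ that does not depend on $\theta$.

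> **(∗)** If the laws of the data are within total variation distance $1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate, then the minimax risk is at least $c|\mathcal J|\delta^2=ca^2$.

For independent pixels, it suffices that the pixelwise $\chi^2$ divergences sum to at most $1/4$. When $\mathcal J$ is the full set $4\pi\mathbb N\cap[\omega,2\omega]$, we have $|\mathcal J|\asymp\omega$, and so
$$Nm_*\delta^2\le Cc_0^2\max\{N\omega^{-2\beta-1},\,NM\omega^{-p}\}. \tag{7}$$

### D.3 The Term $T_0^{-2\beta}$

Take $\mu\equiv0$, $k=1$, $\omega=4\pi T_0$ and the full set $\mathcal J$. For neighboring $\theta$ and $\theta'$, each affected pixel has $\chi^2$ divergence at most $(1+3\delta^2)^N-1$. By (7), these divergences sum to at most $Cc_0^2$. Criterion (∗) gives the bound $cT_0^{-2\beta}$. It applies to both theorems, and also when $\mu$ is known.

### D.4 The Term $T_1^{-2\beta}$

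Draw the $\mu(s)$ independently from $g_0$, and take $\omega=\omega_k$ with $k$ specified below. Since $\omega\ge\sqrt N$, we have $Na^2\le N^{1-\beta}\le1$.

At one pixel, let $E_0$ refer to the model in Lemma 2, and let a bar denote $E_0(\cdot\mid X)$. Put $V=\zeta(s)V_\theta$ and $\Lambda=\prod_{i=1}^N\{1+V(\varepsilon_i)\}$. The likelihood ratio of $X$ under $\theta$, relative to that model, is $\overline\Lambda$.

**Case 1: $L\le(\beta-1)\log N$.** Take $k=\lceil2L\rceil$ and the full set $\mathcal J$. Then $\omega\asymp T_1$ and $Na^2\le e^{-L}$.

Flipping $\theta_t$ adds $v(x)=\pm2\zeta(s)\delta\cos(tx)$ to $V$ and changes $\Lambda$ to $\Lambda'$. Write $\Lambda'-\Lambda=S+\Gamma$, where $S=\sum_iv(\varepsilon_i)$. By the conditional Cauchy–Schwarz inequality, the $\chi^2$ divergence at this pixel satisfies
$$E_0\frac{(\overline{\Lambda'}-\overline\Lambda)^2}{\overline\Lambda}\le2E_0\frac{\overline S^2}{\overline\Lambda}+2E_0\frac{\Gamma^2}{\Lambda}. \tag{8}$$

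For the first term, note that $\sum_ie^{\mathrm it\varepsilon_i}=e^{-\mathrm it\mu}\sum_ie^{\mathrm itX_i}$. Hence $|\overline S|\le2\delta|\gamma(t)|\,|\sum_ie^{\mathrm it\varepsilon_i}|$. The summands are independent, bounded and centered, so their sum has $L^8$ norm at most $C\sqrt N$. Since $|\gamma|\le1$, Lemma 2 gives $\|\gamma(t)\|_8\le e^{-k/4}$. Also $E_0\Lambda^{-2}\le(1+Ca^2)^N\le C$. By the inequalities of Hölder and Jensen,
$$E_0(\overline S^2/\overline\Lambda)\le\|\overline S\|_4^2\,\|\Lambda^{-1}\|_2\le CN\delta^2e^{-k/2}\le CN\delta^2e^{-L}.$$

For the second term, let $E_V$ denote expectation when the $\varepsilon_i$ have density $g_0(1+V)$. Evaluate $w=v/(1+V)$ and $y=(1+V)^{-1}-1$ at $\varepsilon_i$ to obtain $w_i$ and $y_i$. Both are centered under $E_V$, with $E_Vw_i^2\le3\delta^2\le3a^2$ and $E_Vy_i^2\le a^2$. Expanding the products gives
$$\frac\Gamma\Lambda=\sum_{I\subset\{1,\dots,N\},\,|I|\ge2}\Big(\prod_{i\in I}w_i-\sum_{i\in I}w_i\prod_{l\in I\setminus\{i\}}y_l\Big).$$
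Terms with different $I$ are orthogonal under $E_V$. Therefore
$$E_0\frac{\Gamma^2}\Lambda=E_V\Big(\frac\Gamma\Lambda\Big)^2\le\sum_{j\ge2}\binom Nj(j+1)^2\,3\delta^2(3a^2)^{j-1}\le CN\delta^2\cdot Na^2\le CN\delta^2e^{-L}.$$

By (7), (8) and $\omega\ge\sqrt N$, the divergences sum to at most $Cc_0^2\max(1,\rho)e^{-L}\le Cc_0^2$. Criterion (∗) gives the bound $cT_1^{-2\beta}$.

**Case 2: $L>(\beta-1)\log N$.** Take $k=\lceil\log(100NM)\rceil$. Since $\log(NM)\le L+(p/2)\log N\le CL$, we have $\omega\le CT_1$. Let $\mathcal J=\{t\}$ be a single frequency, and put $a'=\zeta(s)a$.

Expand $\prod_i\{1+a'\cos(tX_i-\vartheta)\}=\sum_{|j|\le N}d_j(X)e^{\mathrm ij\vartheta}$. The two values of $\Lambda$ arise from $\vartheta=t\mu$ and $\vartheta=t\mu+\pi$. Consequently,
$$\overline{\Lambda_+}-\overline{\Lambda_-}=2\sum_{j\text{ odd}}d_j(X)\gamma(jt).$$
Under $E_0$, the angles $tX_i$ are independent and uniform modulo $2\pi$. Parseval's identity thus gives $\sum_jE_0|d_j|^2=(1+a'^2/2)^N\le e$. By the Cauchy–Schwarz inequality and Lemma 2,
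$$E_0|\overline{\Lambda_+}-\overline{\Lambda_-}|\le2\sqrt{2eN}\,e^{-k}\le5Ne^{-k}.$$
Summing over the $M$ pixels bounds the total variation distance by $1/20$. Criterion (∗) again gives $cT_1^{-2\beta}$. This completes the proof of Theorem 1. ∎

### D.5 The Term $N^{-1}$ in Theorem 2

Take $g\equiv g_0$ with $k=1$. Compare $\mu(s_0)=0$ with $\mu(s_0)=\tau=c/\sqrt N\le1/4$, keeping the background zero elsewhere. The squared Hellinger distance between the two laws of the data is at most $N\tau^2(16\pi)^2/4$, which is small for small $c$.

The two pixel densities are supported in $[-1,1]$, and their means differ by $\tau$. By the Cauchy–Schwarz inequality, their $L^2$ distance is at least $\tau$. The two-point case of Assouad's lemma gives a risk of order at least $1/N$. Together with Section D.3, this proves Theorem 2. ∎

## References

Al-Ghattas, O., Little, A., Sanz-Alonso, D., and Sweeney, M. (2025), "Functional Multi-Reference Alignment via Deconvolution," arXiv:2506.12201.

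Bandeira, A. S., Rigollet, P., and Weed, J. (2017), "Optimal Rates of Estimation for Multi-Reference Alignment," arXiv:1702.08546.

Belomestny, D. (2003), "Constraints on Distributions Imposed by Properties of Linear Forms," *ESAIM: Probability and Statistics*, 7.

Bendory, T., Boumal, N., Ma, C., Zhao, Z., and Singer, A. (2018), "Bispectrum Inversion with Application to Multireference Alignment," *IEEE Transactions on Signal Processing*, 66.

Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2024), "Deconvolution of Repeated Measurements Corrupted by Unknown Noise," arXiv:2409.02014.

Chakraborty, S. and Dunson, D. (2026), "Factor-Assisted Density Estimation: When Ambient Dimension Enables Oracle Rates," arXiv:2610.20944.

Comte, F. and Kappus, J. (2015), "Density Deconvolution from Repeated Measurements without Symmetry Assumption on the Errors," *Journal of Multivariate Analysis*, 140.

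Delaigle, A., Hall, P., and Meister, A. (2008), "On Deconvolution with Repeated Measurements," *The Annals of Statistics*, 36.

Efromovich, S. (2005), "Estimation of the Density of Regression Errors," *The Annals of Statistics*, 33.

Elgammal, A., Duraiswami, R., Harwood, D., and Davis, L. (2002), "Background and Foreground Modeling Using Nonparametric Kernel Density Estimation for Visual Surveillance," *Proceedings of the IEEE*, 90.

Fan, J. (1991), "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *The Annals of Statistics*, 19.

Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer.

Horowitz, J. L. and Markatou, M. (1996), "Semiparametric Estimation of Regression Models for Panel Data," *The Review of Economic Studies*, 63.

Jochmans, K. and Weidner, M. (2018), "Inference on a Distribution from Noisy Draws," arXiv:1803.04991.

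Koosis, P. (1988), *The Logarithmic Integral I*, Cambridge University Press.

Kotlarski, I. (1967), "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Li, T. and Vuong, Q. (1998), "Nonparametric Estimation of the Measurement Error Model Using Multiple Indicators," *Journal of Multivariate Analysis*, 65.

Neumann, M. H. (2007), "Deconvolution from Panel Data with Unknown Error Distribution," *Journal of Multivariate Analysis*, 98.

Neyman, J. and Scott, E. L. (1948), "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019), "Maximum Likelihood Estimation for Learning Populations of Parameters," arXiv:1902.04553.

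Zeng, Q., Han, M., Xu, K., Wang, F., and Wang, H. (2025), "Doubly Smoothed Density Estimation with Application on Miners' Unsafe Act Detection," arXiv:2510.22482.
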